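# A Square-Root Law for Nested Expectations with 1-Lipschitz Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming from a simulator, nested Monte Carlo, and neighbor sampling in graph networks all evaluate a composition of $T$ nonlinear layers separated by conditional expectations. Known general-purpose estimators need a number of samples exponential in $T$, even when every layer is 1-Lipschitz. We show that in Euclidean space the true cost is exponential in $\sqrt T$, up to a factor $\sqrt{\log T}$ in the exponent. First, we prove that accuracy $\varepsilon$ requires $\exp(\Omega(\sqrt{T\log(1/\varepsilon)}))$ queries. Next, we give an estimator that uses $\exp(O(\sqrt{T\log(1/\varepsilon)\log T}))$ queries, for any state space and any dimension. It needs no smoothness, convexity or monotonicity. Finally, we apply it to contractive fixed-point equations and to spectrally normalized graph networks.

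## 1 Introduction

Many quantities in machine learning are defined by a backward recursion along a Markov chain $S_0=s_0,S_1,\dots,S_T$:
$$
V(S_T)=Y(S_T),\qquad C(S_t)=\mathbb E[V(S_{t+1})\mid S_t],\qquad V(S_t)=F_{S_t}(C(S_t)).\tag{1}
$$
Optimal stopping has the layers $F_s(y)=\max\{z(s),y\}$. A graph network with mean aggregation has vector-valued layers, and its chain is a random walk. In general, (1) is a *repeatedly nested expectation*.

When the state space is too large to enumerate, $V(s_0)$ must be estimated by simulation. A single successor per state gives a biased answer, because the layers do not commute with expectation. Two successors per state already give a tree of size $2^T$. Exponential cost is unsurprising when layers amplify errors. The basic question is whether it is still necessary when
$$
\|F_s(y)-F_s(y')\|\le\|y-y'\|\qquad\forall s,y,y'.
$$

**Our Contributions:** Let $\mathcal N(T,\varepsilon)$ be the worst-case query complexity of (1) for Euclidean 1-Lipschitz layers and unit total variance, as defined in Section 1.2.

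**Theorem 1.1 (Square-root law).** There are absolute constants $c_1,c_2>0$ such that, for $T\ge20$ and $6\le\Lambda:=\log(1/\varepsilon)\le T$,
$$
c_1\sqrt{T\Lambda}\ \le\ \log\mathcal N(T,\varepsilon)\ \le\ c_2\sqrt{T\Lambda\log(eT/\Lambda)}.
$$

- The lower bound holds in dimension $O(T^4)$. In larger dimension it holds even when the layers are known in full.
- The upper bound is attained by a short recursive algorithm. Each layer only has to be 1-Lipschitz relative to its true input.
- The Euclidean geometry matters. For layers that are 1-Lipschitz in the maximum norm, $2^{T-1}$ samples are necessary.
- For $(1-1/H)$-contractive equations, the optimal exponent of $1/\varepsilon$ lies between $\Omega(\sqrt H)$ and $O(\sqrt{H\log H})$.

We know of no earlier estimator for general 1-Lipschitz layers whose cost is subexponential in depth. We do not close the remaining factor $\sqrt{\log(eT/\Lambda)}$ in Theorem 1.1.

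### 1.1 Related Work

**Nested Monte Carlo:** Plain nesting costs $\varepsilon^{-\Theta(T)}$ (Rainforth et al., 2018). Syed and Wang (2023) obtain rates at or near $\varepsilon^{-2}$ for each fixed depth, but their bounds are exponential in the depth. For contractive equations, multilevel fixed-point methods have cost polynomial in $1/\varepsilon$ (Beck et al., 2023; Meunier et al., 2025). Beck et al. point out that their exponent can become arbitrarily large as the contraction factor approaches one.

**Planning and Stopping:** Planning from a simulator requires exponential cost in the horizon because of action branching (Kearns et al., 2002). Recursion (1) has no action branching, so that argument does not apply. For optimal stopping, Chen and Goldberg (2018) achieve cost $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$ by using the special form of the layers.

**Neighbor Sampling:** Sampling a fixed number of neighbors in every layer (Hamilton et al., 2017) approximates node embeddings at a cost independent of the graph size but exponential in depth (Sato et al., 2022).

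**Techniques:** Correcting a pathwise recursion by a martingale comes from duality for stopping (Rogers, 2002; Haugh and Kogan, 2004) and pathwise dynamic programming (Bender et al., 2018). Our update is a sampled analogue of the multiplier update in progressive hedging (Rockafellar and Wets, 1991). Its analysis resembles the energy estimate for backward stochastic equations (Pardoux and Peng, 1990). The lower bounds use hidden random directions (Woodworth and Srebro, 2016), secret sharing (Shamir, 1979), and priority encoding (Albanese et al., 1996).

### 1.2 Preliminaries and Notation

Norms are Euclidean unless stated otherwise, and $[n]=\{1,\dots,n\}$. A state includes its time index and may include the whole history. All maps are measurable and all values are integrable. The *total variance* of an instance is
$$
\sigma^2=\sum_{t=0}^{T-1}\mathbb E\|V(S_{t+1})-C(S_t)\|^2 .
$$
If $\|V\|\le1$ everywhere, then $\sigma^2\le T$.

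An algorithm refers to states by labels that carry no other information. It can make two kinds of query at any nonterminal state $s$ it has seen:

- A *simulator call* returns an independent successor of $s$, together with its value $Y$ if the successor is terminal.
- A *layer evaluation* returns $F_s(y)$ for a chosen $y$.

We define $\mathcal N(T,\varepsilon)$ as the least query budget with which a randomized algorithm estimates $V(s_0)$ within $\varepsilon$, with probability at least $2/3$, on every instance with 1-Lipschitz layers and $\sigma\le1$, in every dimension.

The upper bound uses the following weaker condition, in the terminology of Entesari et al. (2024).

**Definition 1.2 (Anchored Lipschitz constant).** The anchored Lipschitz constant of $F$ at $x$ is $\sup_{y\ne x}\|F(y)-F(x)\|/\|y-x\|$. An instance is *anchored nonexpansive* if this constant is at most one for every $F_s$ at $x=C(s)$.

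Other constants can be absorbed into the variance. If the constant at time $t$ is at most $L_t>0$, multiplying the values at time $t$ by $\prod_{i<t}L_i$ gives an anchored nonexpansive instance with the same root value.

## 2 Query Complexity Analysis

In our hard instances, the vector $C(s)$ has about $T$ slots, each holding a secret. The slots that an algorithm cannot learn form a *hole*. Each step toward the root enlarges the hole by one slot. Doubling the explored tree recovers only $O(B)$ slots, where $B$ is a parameter.

To achieve this with 1-Lipschitz layers, we perturb the amplitudes of the slots by $O(1/B)$. This costs a fraction $O(1/B^2+1/T)$ of the signal at each step, so we can afford $B\approx\sqrt{T/\Lambda}$.

### 2.1 Slots and Holes

For $T\ge20$ and $6\le\Lambda\le T$, set
$$
n=\lfloor T/2\rfloor,\qquad B=\lceil4\sqrt{T/\Lambda}\rceil,\qquad \eta=2/B,\qquad\lambda=1+\eta^2+3/n .
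$$
Then $n\ge0.475T$ and $4\le B\le5\sqrt{T/\Lambda}\le n$. Moreover,
$$
\lambda^{-T/2}\ge\exp\Big(-\frac{\eta^2T}2-\frac{3T}{2n}\Big)\ge e^{-\Lambda/8-3.2}.\tag{2}
$$

The slots form two columns, $J=\{+,-\}\times[n]$. A sign $\beta$ assigns them the *positions* $0,\dots,2n-1$ in the following order:

1. $(\beta,1),\dots,(\beta,B)$;
2. alternately, $(-\beta,1),(\beta,B+1),\dots,(-\beta,n-B),(\beta,n)$;
3. $(-\beta,n-B+1),\dots,(-\beta,n)$.

Let $I_\beta(\ell)$ be the set of the first $\ell$ slots. It is empty for $\ell\le0$ and equals $J$ for $\ell\ge2n$. Define amplitudes
$$
\theta_\beta(\beta,1)=0,\quad\theta_\beta(-\beta,1)=2,\qquad
\theta_\beta(\beta,i)=1-\eta,\quad\theta_\beta(-\beta,i)=1+\eta\quad(i\ge2).
$$
Under a uniform sign, every slot has mean amplitude one. Put $\Theta(h)=\sum_{j\in I_\beta(h+1)}\theta_\beta(j)^2$, which does not depend on $\beta$.

**Lemma 2.1.**
(a) $I_\beta(\ell)\subseteq I_{\beta'}(\ell+2B)$ for all signs $\beta,\beta'$ and integers $\ell$.
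(b) $\Theta(h)\le\lambda h$ for $0\le h\le2n$.

Part (b) lets $h$ unknown input slots hide $h+1$ output slots.

Consider a finite rooted tree of depth at most $T$ whose non-root nodes carry signs. Define the hole $Z(s)$ to be empty at depth $T$. At smaller depths, define
$$
Z(s)=\bigcap_{s'\text{ child of }s}I_{\beta(s')}\big(|Z(s')|+1\big),\tag{3}
$$
where an empty intersection equals $J$. Holes can only shrink as the tree grows.

**Lemma 2.2 (Persistence of holes).** If the tree has at most $2^{\sqrt{T\Lambda}/50}$ childless nodes, then the hole at the root contains $J_0=\{+,-\}\times[\lceil n/2\rceil]$.

All proofs are in Appendix A.

### 2.2 Lower Bounds for Euclidean Layers

**Theorem 2.3 (Polynomial dimension).** Let $T\ge20$, $6\le\Lambda\le T$ and $\varepsilon=e^{-\Lambda}$. There is a distribution over instances in dimension $O(T^4)$, with 1-Lipschitz layers, $\|V\|\le1$ and $\sigma\le1$, on which every algorithm making at most $2^{\sqrt{T\Lambda}/50}$ queries is $\varepsilon$-accurate with probability at most $0.6$.

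The difficulty remains when nothing about the layers is hidden.

**Theorem 2.4 (Known layers).** For the same parameters, there are two finite-dimensional instances with $\|V\|\le1$, $\sigma\le1$ and the same 1-Lipschitz layers, with the following properties. Each layer depends only on the time and on one sign revealed with the state. The root values are more than $2\varepsilon$ apart. Every algorithm making at most $2^{\sqrt{T\Lambda}/50}$ simulator calls has the same output distribution on both.

### 2.3 Lower Bound for the Maximum Norm

**Proposition 2.5.** Let $T\ge2$. For layers that are 1-Lipschitz in $\|\cdot\|_\infty$ and values with $\|V\|_\infty\le1$, achieving error below $1/8$ in that norm with probability $2/3$ requires $2^{T-1}$ simulator calls.

## 3 Efficient Estimation of Nested Expectations

Suppose the martingale increment $V(s')-C(s)$ were known for every sampled transition $s\to s'$. Subtracting it would turn the value of one successor into the exact conditional mean, so one path would suffice. We learn these increments iteratively. A small amount of branching keeps the iteration stable.

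### 3.1 Martingale-Corrected Sampling

Fix an integer $r\ge4$. The step size is $\kappa=1/r$ and the branching probability is $p=4/r$. All calls below use fresh randomness.

> **Algorithm 1: Martingale-Corrected Sampling**
>
> **Node**$(s,k)$ returns estimates $v^0,\dots,v^k$ of $V(s)$.
> 1. If $s$ is terminal, return $v^i=Y(s)$ for all $i$.
> 2. Obtain $c^0,\dots,c^k$ from Edge$(s,k)$.
> 3. With probability $p$, call Edge$(s,k)$ again and average the two outputs term by term.
> 4. Return $v^i=F_s(c^i)$ for all $i$.
>
> **Edge**$(s,k)$ returns estimates $c^0,\dots,c^k$ of $C(s)$.
> 1. Sample a successor $s'$ and obtain $v^0,\dots,v^k$ from Node$(s',k)$. Set $M^0=0$.
> 2. For $i=0,\dots,k$, set $c^i=v^i-M^i$. If $i<k$, let $\tilde c^{\,i}$ be the last output of a new call Edge$(s,i)$, and set
> $$M^{i+1}=M^i+\kappa(c^i-\tilde c^{\,i}).$$
> 3. Return $c^0,\dots,c^k$.

The recursion terminates because each nested call to Edge either advances time or lowers $k$.

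### 3.2 Error and Cost Bounds

Run Edge at a state $s$ distributed as $S_t$, and let $\mu_t^i=M^i-(V(s')-C(s))$ be the error of its correction. Define
$$
\Phi^i=\sum_{t=0}^{T-1}\mathbb E\|\mu_t^i\|^2,\qquad\text{so that}\qquad\Phi^0=\sigma^2 .
$$
Let $\mathcal E_t^i$ be the mean squared error of the $i$th output of Node at a state distributed as $S_t$.

**Theorem 3.1 (Depth-independent contraction).** On every anchored nonexpansive instance with $\sigma<\infty$,
$$
\Phi^{i+1}+\kappa\,\mathcal E_0^i\le(1-\kappa)\Phi^i .
$$

Branching more often allows a larger step size but makes the sampled trees larger. Balancing the two costs produces the square root.

**Theorem 3.2 (Sampling cost).** Consider an anchored nonexpansive instance with $\sigma\le e^{\Lambda}\varepsilon$, where $\Lambda\ge1$. Set $K=\lceil2r\Lambda\rceil+r-1$, and average the last $r$ outputs of Node$(s_0,K)$. This average has mean squared error at most $\varepsilon^2$. The expected number of simulator calls is at most
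$$
2\exp\Big(\frac{8T}{r}+4r\Lambda\log r\Big).\tag{4}
$$
There are $O(r\Lambda)$ layer evaluations and vector operations per simulator call.

### 3.3 Contractive Equations and Graph Networks

**Corollary 3.3 (Contractive equations).** Let $H\ge2$. Suppose that $V(s)=F_s(\mathbb E[V(s')\mid s])$ on an infinite-horizon chain, that each $F_s$ is $(1-1/H)$-Lipschitz, and that $\|V\|\le1$. For $\varepsilon\le e^{-30}$, the worst-case query complexity of estimating $V(s_0)$ within $\varepsilon$ lies between
$$
(1/\varepsilon)^{\Omega(\sqrt H)}\qquad\text{and}\qquad(H/\varepsilon)^{O(\sqrt{H\log H})}.
$$

**Corollary 3.4 (Neighbor sampling).** Consider a network of depth $T\ge3$,
$$
h_v^{l+1}=\phi\Big(W_l\,\frac1{|N(v)|}\sum_{w\in N(v)}h_w^l+b_l\Big),
$$
where $\|W_l\|_{2\to2}\le1$, $\phi$ is 1-Lipschitz, and all embeddings have norm at most one. For $\varepsilon\le1$, put $\Lambda=\log(T/\varepsilon)$. Any one embedding $h_v^T$ can be estimated with mean squared error $\varepsilon^2$ using $\exp(O(\sqrt{T\Lambda\log T}+\Lambda))$ neighbor samples in expectation. The bound is independent of the graph and the widths.

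### 3.4 Comparison with Existing Approaches

For bounded values and $\varepsilon=1/\mathrm{poly}(T)$, the general-purpose methods of Section 1.1 have bounds at least exponential in $T$. Algorithm 1 costs $\exp(O(\sqrt T\log T))$. At fixed depth and $\varepsilon\to0$, the estimator of Syed and Wang (2023) has the better exponent of $1/\varepsilon$.

Our lower bounds use a dimension that grows with $T$. They do not exclude faster algorithms for scalar recursions or for special layers, such as those of optimal stopping.

## 4 Conclusion

A deep composition of Euclidean 1-Lipschitz layers and conditional expectations can be evaluated at subexponential cost, but in general not at polynomial or quasi-polynomial cost. The logarithm of its query complexity is $\sqrt{T\log(1/\varepsilon)}$, up to a factor $O(\sqrt{\log T})$. Removing that factor and determining the dependence on dimension remain open.

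## Appendix A: Theorems and Proofs

**Proof of Lemma 2.1.** For $0\le\ell\le2n$, the set $I_\beta(\ell)$ consists of the first $a(\ell)$ slots of column $\beta$ and the first $b(\ell)$ slots of column $-\beta$. Here $a+b=\ell$ and $0\le a-b\le B$.

(a) The claim is immediate if $\beta'=\beta$, if $\ell\le0$, or if $\ell+2B\ge2n$. Otherwise it follows from
$$
a(\ell+2B)\ge b(\ell+2B)\ge(\ell+B)/2\ge a(\ell)\ge b(\ell).
$$

(b) Since $\Theta(2n)=\Theta(2n-1)$, we may assume $h<2n$. Take $a,b$ at $\ell=h+1$. If $b=0$, then $\Theta(h)=h(1-\eta)^2$. Otherwise,
$$
\Theta(h)=4+(a-1)(1-\eta)^2+(b-1)(1+\eta)^2\le h(1+\eta^2)+3-2\eta(a-b).
$$
If $a<n$, then $a-b\ge B-1$, and $2\eta(B-1)\ge3$. If $a=n$, then $h\ge n$, so $3\le3h/n$. ∎

**Proof of Lemma 2.2.** Let $m(s)$ count the childless nodes in the subtree rooted at $s$. For $s$ at depth $t$, put
$$
\ell(s)=\min\{2n,T-t\}-2B\lfloor\log_2m(s)\rfloor .
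$$
We prove by induction that $Z(s)\supseteq I_\beta(\ell(s))$ for some $\beta$. This is clear for childless nodes.

Otherwise, let $s_1$ be a child with the largest $m$. By induction, $|Z(s_1)|+1\ge\ell(s)$. Every other child $s'$ has $m(s')\le m(s)/2$, so $|Z(s')|+1\ge\ell(s)+2B$. By Lemma 2.1(a), every set in the intersection (3) contains $I_{\beta(s_1)}(\ell(s))$. This completes the induction.

At the root, $2B\log_2m\le T/5\le n/2$, so $\ell\ge3n/2$. A prefix of that length contains at least $n/2$ slots of each column, and hence contains $J_0$. ∎

**Proof of Theorem 2.3.**

*Values.* Set
$$
\delta=\frac1{T+2},\qquad D=2T(T+2)^2,\qquad\alpha_t=\frac1{\sqrt{2n}}\Big(\frac{1-\delta}{\sqrt\lambda}\Big)^{T-t}.
$$
We work in $(\mathbb R^D)^J$, which has dimension $O(T^4)$. Each state $s$ has keys $u_j(s)$, $j\in J$, drawn independently and uniformly from $\{\pm D^{-1/2}\}^D$. A successor $s'$ draws fresh keys and a uniform sign $\beta$, and it stores the keys of its parent. For $s$ at time $t$, the layers will be chosen so that
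$$
V(s')=\alpha_t\big(\theta_\beta(j)u_j(s)\big)_{j\in J},\qquad C(s)=\alpha_t\big(u_j(s)\big)_{j\in J}.\tag{5}
$$
At time $T$, the first formula defines $Y$. The second follows from the first because the mean amplitudes equal one.

By Lemma 2.1(b), $\|V(s')\|^2\le2n\lambda\alpha_t^2\le2n\alpha_{t+1}^2\le1$. Also $\|C(s)\|^2=2n\alpha_t^2$. Hence $\sigma^2\le\sum_t2n(\alpha_{t+1}^2-\alpha_t^2)\le1$.

*Layers.* Let $\Pi$ be the projection onto the unit ball of $\mathbb R^D$. At a state $s$ of time $t<T$, the *scores* of an input $y$ are
$$
x_j=\frac{\big(\langle\Pi(y_j/\alpha_t),u_j(s)\rangle-\delta\big)_+}{1-\delta}\in[0,1].
$$
The map $y\mapsto x$ is $1/((1-\delta)\alpha_t)$-Lipschitz. All scores equal one at $y=C(s)$.

Let $s'$ be a nonterminal successor of $s$, with sign $\beta$. Given $y$, compute its scores at $s'$ and sort them as $x_{(1)}\le\dots\le x_{(2n)}$. Let $f$ be the step function equal to $x_{(i)}$ on $(\lambda(i-1),\lambda i]$.

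For the slot $j$ at position $i\ge1$, let $g_j$ be the average of $f$ on $(\Theta(i-1),\Theta(i)]$. This interval has length $\theta_\beta(j)^2$, and it lies in the domain of $f$ by Lemma 2.1(b). Put $g_j=0$ at position zero. Define
$$
F_{s'}(y)=\alpha_t\big(\theta_\beta(j)\,g_j\,u_j(s)\big)_{j\in J}.
$$
At $y=C(s')$ this gives (5). Sorting is 1-Lipschitz, so Jensen's inequality gives
$$
\|F_{s'}(y)-F_{s'}(y')\|^2\le\alpha_t^2\int(f-f')^2\le\alpha_t^2\lambda\|x-x'\|^2\le\frac{\alpha_t^2\lambda}{(1-\delta)^2\alpha_{t+1}^2}\|y-y'\|^2=\|y-y'\|^2 .
$$
Here $x'$ and $f'$ are the scores and the step function of $y'$.

If $h$ scores vanish, then $f=0$ on $(0,\lambda h]\supseteq(0,\Theta(h)]$. Therefore
$$
h\text{ scores vanish}\ \Longrightarrow\ \text{all output blocks in }I_\beta(h+1)\text{ vanish}.\tag{6}
$$

At the root, draw a uniform sign $\chi$, fix a unit vector $\omega$, and set
$$
F_{s_0}(y)=\chi(1-\delta)\alpha_0|J_0|^{-1/2}\Big(\sum_{j\in J_0}x_j\Big)\omega .
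$$
This layer is 1-Lipschitz, and $V(s_0)=\chi\Delta\omega$ with $\Delta=(1-\delta)\alpha_0|J_0|^{1/2}$. By (2) and $|J_0|\ge n$,
$$
\Delta\ge2^{-1/2}(1-\delta)^{T+1}\lambda^{-T/2}\ge e^{-\Lambda/8-4.6}>\varepsilon .
$$
An $\varepsilon$-accurate estimate therefore identifies $\chi$.

*Information.* Fix the randomness of the algorithm. After every query, reveal to it all signs $\beta$ in the explored tree and all keys $u_j(s)$ with $j\notin Z(s)$. Consider a *censored* oracle that evaluates $F_s$ with the scores in the current hole $Z(s)$ replaced by zero.

By (3) and (6), a censored answer at a non-root state involves only revealed keys of that state and of its parent. A terminal value also involves only revealed keys, because its block at position zero vanishes. At the root, Lemma 2.2 gives $J_0\subseteq Z(s_0)$ throughout, so every censored answer there is zero.

The censored transcript is thus independent of $\chi$. Moreover, the holes are determined by the transcript and only shrink. Conditionally on the transcript, the unrevealed keys therefore remain independent and uniform.

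By Hoeffding's inequality, a given score in the hole is nonzero with conditional probability at most $e^{-\delta^2D/2}=e^{-T}$. The true and censored oracles agree until this first happens. The probability that they ever differ is at most $2^{T/50}\,Te^{-T}<0.1$. So $\chi$ is identified with probability at most $0.6$. ∎

**Proof of Theorem 2.4.** We use (5) with $\delta=0$ and different unit vectors $u_j(s)$. The bounds $\|V\|\le1$ and $\sigma\le1$ are unchanged.

*Construction.* Take a finite field $\mathbb F$ with distinct nonzero points $\xi_j$, $j\in J$, and put $\Sigma_t=\mathbb F^{(2n-1)^t}$. A state at time $t$ carries a word $w(s)\in\Sigma_t^J$. The vector $u_j(s)$ is the standard basis vector indexed by the symbol $w_j(s)$. We embed all these vectors in one Euclidean space.

A successor $s'$ draws a uniform sign $\beta$. For each $i=1,\dots,2n-1$, it independently draws a uniform polynomial $P_i$ subject to two conditions:

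- its coefficients lie in $\Sigma_t$ and its degree is at most $2n-i$;
- its constant term is the symbol of $w(s)$ at position $i$.

It then sets $w_j(s')=(P_i(\xi_j))_{i=1}^{2n-1}$.

*Layers.* Fix $t$ and $\beta$. Suppose two possible successor words differ in $h$ slots. For $i>h$, their polynomials $P_i$ agree at more than $2n-i$ points, so they coincide. Hence the parent symbols can differ only in $I_\beta(h+1)$.

The squared distance between the two values $V(s')$ is therefore at most
$$
2\alpha_t^2\Theta(h)\le2\alpha_{t+1}^2h .
$$
The right side is the squared distance between the two vectors $C(s')$. So $C(s')\mapsto V(s')$ is well defined and 1-Lipschitz. By Kirszbraun's theorem, a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We take such an extension as the layer.

The root layer is the identity. In one instance the root word is zero. In the other it is one on $J_0$ and zero elsewhere. By (2), the root values are at distance $\alpha_0\sqrt{2|J_0|}\ge\lambda^{-T/2}>2\varepsilon$.

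*Information.* Fix a finite tree and its signs. We claim that, given $w(s)$, the law of the terminal values below $s$ depends only on the symbols outside $Z(s)$. The subtrees of different children are conditionally independent, so it suffices to treat one child $s'$.

If $s'$ is terminal, its value does not involve the symbol in $I_\beta(1)$. Otherwise, put $h=|Z(s')|$. By induction, the observations below $s'$ depend only on $2n-h$ symbols of $w(s')$. For $1\le i\le h$, any $2n-h$ evaluations of $P_i$ at distinct nonzero points are jointly uniform, whatever the constant term. The symbol at position zero is not encoded at all. Hence the law of the observations does not depend on the parent symbols in $I_\beta(h+1)$. By (3), this proves the claim.

By Lemma 2.2, the observations on any fixed tree within the budget have the same law in both instances. For a deterministic adaptive algorithm, a transcript determines the explored tree. Its probability is the probability of the recorded observations on that fixed tree. The transcript laws therefore coincide. Averaging over the randomness of the algorithm finishes the proof. ∎

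**Proof of Proposition 2.5.** Use $T$ slots, the alphabets $\Sigma_0=\mathbb F_2$ and $\Sigma_{t+1}=\Sigma_t^{T-1}$, and $\alpha_t=(1-1/T)^{T-t}$. Encode symbols by basis vectors as above.

A successor erases a uniform slot, whose index is revealed. Its own word is uniform subject to the sum of its symbols being the tuple of the parent's other $T-1$ symbols. Let $V(s')$ be $\alpha_{t+1}(u_j(s))_j$ with the erased block set to zero. Then $C(s)=\alpha_t(u_j(s))_j$.

Distinct vectors $C(s')$ are at distance $\alpha_{t+1}$ in the maximum norm. Their values $V(s')$ are at distance at most $\alpha_{t+1}$. By McShane's theorem, a real 1-Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applying it to each coordinate gives the layers. The root layer is the identity, and the root word is all zeros or all ones. The two root values are at distance $\alpha_0\ge1/4$.

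Call an explored node *open* if it is terminal, or if it has two open children with different erased slots. By induction, the observations below a node that is not open are independent of at least one of its symbols. Any $T-1$ of its symbols are jointly uniform, so these observations reveal nothing about its parent.

An open child of the root has at least $2^{T-1}$ terminal descendants. With fewer simulator calls, the two instances are indistinguishable. Adaptivity is handled as in the previous proof. ∎

**Proof of Theorem 3.1.** By induction over the recursion, the first $i+1$ outputs of a call with index $k\ge i$ have the law of a call with index $i$. Hence, given $s$, the vector $\tilde c^{\,i}$ has the law of $c^i$ and is independent of $(s',c^i,M^i)$. It follows by induction on $i$ that
$$
\mathbb E[\mu_t^i\mid s]=0.\tag{7}
$$
All errors below are square integrable, by induction on $i$ and backward induction on $t$.

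Fix $i$ and drop it from the notation. For an Edge call at $s\sim S_t$, put
$$
x_t=c-C(s),\qquad\tilde x_t=\tilde c-C(s),\qquad q_t=\mathbb E\big\|x_t-\mathbb E[x_t\mid s]\big\|^2 .
$$
Since $c=v-M$, we have $x_t+\mu_t=v-V(s')$. Therefore
$$
\mathcal E_{t+1}=\mathbb E\|x_t\|^2+2\,\mathbb E\langle x_t,\mu_t\rangle+\mathbb E\|\mu_t\|^2.\tag{8}
$$

With probability $p$, Node averages two conditionally independent copies of $c$, which halves the conditional variance. Anchored nonexpansiveness then gives
$$
\mathcal E_t\le\mathbb E\|x_t\|^2-\frac p2\,q_t.\tag{9}
$$
Combine (8) and (9), sum over $t$, and use $\mathcal E_T=0$. This yields
$$
2\sum_t\mathbb E\langle x_t,\mu_t\rangle\le-\Phi^i-\mathcal E_0^i-\frac p2\sum_tq_t.\tag{10}
$$

The update is $\mu_t^{i+1}=\mu_t+\kappa(x_t-\tilde x_t)$. Conditional independence and (7) give $\mathbb E\langle\mu_t,\tilde x_t\rangle=0$. Also $\mathbb E\|x_t-\tilde x_t\|^2=2q_t$. Using (10),
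$$
\Phi^{i+1}=\Phi^i+2\kappa\sum_t\mathbb E\langle x_t,\mu_t\rangle+2\kappa^2\sum_tq_t
\le(1-\kappa)\Phi^i-\kappa\,\mathcal E_0^i+\kappa\Big(2\kappa-\frac p2\Big)\sum_tq_t .
$$
The last term vanishes because $p=4\kappa$. ∎

**Proof of Theorem 3.2.** Let $K_0=\lceil2r\Lambda\rceil$. Theorem 3.1 gives $\Phi^{K_0}\le e^{-2\Lambda}\sigma^2\le\varepsilon^2$. It also gives $\kappa\,\mathcal E_0^i\le\Phi^i-\Phi^{i+1}$, so
$$
\frac1r\sum_{i=K_0}^{K}\mathcal E_0^i\le\Phi^{K_0}\le\varepsilon^2 .
$$
The error bound follows from convexity of the squared norm.

Let $G(h,k)$ be the expected number of simulator calls made by Edge$(s,k)$ when $h$ steps remain, and set $G(0,k)=0$. Then
$$
G(h,k)=1+(1+p)\,G(h-1,k)+\sum_{i<k}G(h,i).
$$
Put $g=(1+p)^2$ and $b=2+1/p$. We claim that $G(h,k)\le(b-1)g^hb^k$. Indeed, by induction,
$$
G(h,k)\le1+\frac{g^hb^k}{p}+g^h(b^k-1)\le(b-1)g^hb^k .
$$
The root calls Edge at most twice, so the expected total is at most $2g^Tb^{K+1}$. Now $g^T\le e^{8T/r}$, $b\le r$ and $K+1\le4r\Lambda$, which proves (4). Each call to Node or Edge performs $O(K+1)$ evaluations and vector operations of its own. ∎

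**Proof of Theorem 1.1.** The lower bound is Theorem 2.3.

For the upper bound, put $R=\log(eT/\Lambda)$, so that $1\le R\le T/\Lambda$. Choose $r=4\lceil\sqrt{T/(\Lambda R)}\rceil$. Then $r\le8\sqrt{T/(\Lambda R)}$ and $\log r\le3R$. Apply Theorem 3.2 with accuracy $\varepsilon/3$ and with $2\Lambda$ in place of $\Lambda$. The expected number of queries is $\exp(O(\sqrt{T\Lambda R}))$.

Stop the algorithm if it exceeds nine times this bound. By Markov's inequality, the probability of being stopped or of having error above $\varepsilon$ is at most $2/9$. ∎

**Proof of Corollary 3.3.** Put $\gamma=1-1/H$.

For the upper bound, truncate at $T=\lceil H\log(2/\varepsilon)\rceil$ with terminal value zero. At time $t$, the truncated value differs from $V$ by at most $\gamma^{T-t}$. So the error at the root is at most $\varepsilon/2$, and $\sigma^2\le4T$. Apply Theorem 3.2 with accuracy $\varepsilon/6$, $\Lambda=O(\log(H/\varepsilon))$ and $r=4\lceil\sqrt{H/\log H}\rceil$. Then use Markov's inequality as in the previous proof.

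For the lower bound, take the instances of Theorem 2.3 with $\Lambda=\frac13\log(1/\varepsilon)$ and $T=\lfloor H\Lambda\rfloor$. Multiply the values at time $t$ by $\gamma^{T-t}$, which makes the layers $\gamma$-Lipschitz. Give terminal states constant layers, followed by an absorbing state of value zero. The root value has norm greater than $\gamma^Te^{-\Lambda}\ge e^{-3\Lambda}=\varepsilon$. Hence more than $2^{\sqrt{T\Lambda}/50}=(1/\varepsilon)^{\Omega(\sqrt H)}$ queries are needed. ∎

**Proof of Corollary 3.4.** Let the chain be the random walk started at $v$. The value of a vertex $w$ at time $t$ is $h_w^{T-t}$. This is an instance of (1) with 1-Lipschitz layers and $\sigma^2\le T$. Apply Theorem 3.2 with $r=4\lceil\sqrt{T/(\Lambda\log T)}\rceil$. ∎
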